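\documentclass[11pt,letterpaper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\hB}{\hat B}
\newcommand{\htau}{\hat\tau}

\title{Finding $k$ without separating the means}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

Bhattacharyya, Kannan and Kumar showed that the number of clusters $k$ can be computed from data in polynomial time under two assumptions. No cluster may have a tight sub-cluster in any one-dimensional projection, and the means must be $\Omega(w_0^{-11})$ times the largest standard deviation apart, where $w_0$ is the least cluster weight. We remove the separation of means. In its place we ask that no two clusters can be merged: the union of any two must fail the no-tight-sub-cluster test by a factor of order $k^2$. Clusters may then be nested or concentric. Our algorithm finds $k$, and approximates every cluster, in polynomial time. It needs only the weak form of the sub-cluster condition, is not given $w_0$, and tolerates outliers. The factor $k^2$ is optimal up to a constant: below it, the data does not determine $k$.

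\section{Introduction}

Most clustering algorithms take the number of clusters as input. Bhattacharyya, Kannan and Kumar~\cite{BKK20} gave deterministic conditions on an unknown Ground Truth (GT) clustering $C_1,\dots,C_k$ under which $k$ can instead be computed from the points.

Their central condition is easy to state. For a set $T$ of points, let $\mu(T)$ be its mean, and put
$$\sigma(T)^2=\max_{|e|=1}\frac1{|T|}\sum_{x\in T}\big(e\cdot(x-\mu(T))\big)^2,\qquad \tau(T)=\frac{\sigma(T)}{|T|}.$$
We call $\tau(T)$ the \emph{spacing} of $T$. For equally spaced points on a line, it is the gap between neighbours, up to a constant. A set $C$ satisfies the weak no-tight-sub-cluster condition, {\bf weak-NTSC}$(\lambda,m)$, if
$$\tau(T)\ge\tau(C)/\lambda\qquad\text{for every }T\subseteq C\text{ with }|T|\ge m .$$
The parameters in~\cite{BKK20} are $\lambda=\sqrt{125}$ and $m=\sqrt n\log n/100$, where $n$ is the number of points. The stronger condition {\bf NTSC} asks for this inequality after projection onto every line.

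Let $w_0$ be the least relative size of a cluster. The main theorem of~\cite{BKK20} (Theorem 1.2 there) finds $k$ in polynomial time when $n\ge100/w_0^5$, the clusters satisfy NTSC, and, for a large constant $K$,
\begin{equation}\label{eq:old}
|\mu(C_i)-\mu(C_j)|\ge Kw_0^{-11}\max_\ell\sigma(C_\ell)\qquad(i\ne j).
\end{equation}
This excludes some instances in which $k$ is evident, such as a few tight clusters inside a diffuse background cluster. Two questions arise:
\begin{itemize}
\item Can $k$ be found in polynomial time with no assumption on the distances between means?
\item How different must two clusters be for the data to determine $k$?
\end{itemize}
The sub-cluster condition already says what a single cluster is. It is therefore natural to count two clusters as different when their union is not a cluster. We say that GT satisfies the {\bf no-merge condition} with factor $\Gamma$ if
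\begin{equation}\label{eq:nomerge}
\tau(C_i\cup C_j)>\Gamma\cdot\min\{\tau(C_i),\tau(C_j)\}\qquad(1\le i<j\le k).
\end{equation}
In words, one of the two clusters is a tight sub-cluster of their union. We prove that this suffices.

\begin{theorem}\label{thm:main}
For every $\lambda\ge1$ and $\varepsilon\in(0,1/2)$ there are a constant $K$ and a deterministic polynomial time algorithm with the following property. Let $m\ge1$, and let a set $P$ of $n$ points in $\R^d$ be partitioned into clusters $C_1,\dots,C_k$ and a set $C_0$ of at most $\sqrt{mn}$ arbitrary outliers. Suppose that
\begin{enumerate}
\item[(i)] every cluster has at least $K\sqrt{mn}$ points;
\item[(ii)] every cluster satisfies weak-NTSC$(\lambda,m)$;
\item[(iii)] the no-merge condition holds with factor $Kk^2$.
\end{enumerate}
Given only $P$ and $m$, the algorithm outputs $k$, together with disjoint sets $X_1,\dots,X_k$ such that, after relabeling, $|X_i\triangle C_i|\le\varepsilon|C_i|$ for all $i$.
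\end{theorem}

The degree of the polynomial does not depend on $k$ or $w_0$. Since the algorithm does not see GT, all clusterings of $P$ that satisfy the hypotheses have the same number of clusters.

\subsection{Our Contributions}
\begin{itemize}
\item No separation of means: Theorem~\ref{thm:main} applies even if all the means coincide.
\item Weaker assumptions for separated means: weak-NTSC replaces NTSC, and $k^2/\sqrt{w_0}$ replaces $w_0^{-11}$ in~\eqref{eq:old}. Only the standard deviation of the larger cluster in each pair enters (Corollary~\ref{cor:sep}).
\item Computing the least number of clusters: in~\cite{BKK20}, $k$ is characterized as the least number of parts in a weak-NTSC partition. We compute this number whenever the parts are large and the number is stable under relaxing the parameters (Corollary~\ref{cor:stable}).
\item A matching lower bound: the factor $Kk^2$ cannot be replaced by $k^2/12$, whatever the running time (Theorem~\ref{thm:lower}).
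\item Gaussian mixtures: we find the number of components of mixtures that may contain nested or concentric components (Theorem~\ref{thm:gauss}).
\end{itemize}

\subsection{Informal statement of results and Our Techniques}

A pair of clusters may be unmergeable because the two are far apart, or because one is much tighter than the other.

\begin{corollary}\label{cor:sep}
In Theorem~\ref{thm:main}, condition (iii) holds if every pair of clusters, labeled so that $|C_i|\ge|C_j|$, satisfies
$$|\mu(C_i)-\mu(C_j)|>4Kk^2\sqrt{|C_i|/|C_j|}\;\sigma(C_i)\qquad\text{or}\qquad\tau(C_i)>3Kk^2\,\tau(C_j).$$
\end{corollary}

This contains the main theorem of~\cite{BKK20}. Indeed, $k^2\sqrt{|C_i|/|C_j|}\le w_0^{-5/2}$, so distinct means obeying~\eqref{eq:old} with a large constant satisfy the first alternative. The assumption $n\ge100/w_0^5$ gives $|C_i|\ge n^{4/5}$, whereas $\sqrt{mn}=n^{3/4}\sqrt{\log n}/10$. Hence (i) holds once $n$ exceeds a constant, and smaller inputs can be handled by the exhaustive search of~\cite{BKK20}. In the same way, Theorem~1.3 of~\cite{BKK20}, which assumes weak-NTSC, holds without $w_0$ being given.

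If a pair violates~\eqref{eq:nomerge}, then its union satisfies weak-NTSC$(3\lambda\Gamma,2m)$ (Claim~\ref{cl:merge}). So when (iii) fails, the data also has a clustering into $k-1$ parts with relaxed parameters. This gives the following statement, which involves the sub-cluster condition alone.

\begin{corollary}\label{cor:stable}
Suppose $P$ has a partition into $k$ sets that satisfy weak-NTSC$(\lambda,m)$ and have at least $K\sqrt{mn}$ points each. Suppose it has no partition into fewer sets that satisfy weak-NTSC$(3\lambda Kk^2,2m)$. Then $k$ can be found in polynomial time.
\end{corollary}

\begin{theorem}\label{thm:lower}
For every $k\ge2$ there are arbitrarily large point sets with two partitions, into $\ell=k$ and into $\ell=k+1$ clusters, such that in each partition:
every cluster has weight at least $1/(k^4+1)$, every cluster satisfies weak-NTSC$(4,2k)$, and the no-merge condition holds with factor $\ell^2/12$.
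\end{theorem}

For large $n$, both partitions satisfy (i) and (ii) with the parameters $\lambda,m$ of~\cite{BKK20}. The lower bound concerns the no-merge factor under weak-NTSC. We do not claim that the mean separation in Corollary~\ref{cor:sep} is optimal.

\paragraph{A cost that singles out one cluster.}
Call $s(T)=|T|\sigma(T)^2$ the \emph{scatter} of $T$, and $s(T)/|T|^4$ its \emph{cost}. By weak-NTSC, an $f$ fraction of a cluster keeps an $\Omega(f^3)$ fraction of its scatter, so it costs $\Omega(1/f)$ times as much as the whole cluster. In the other direction, taking points from several clusters can gain a factor $k^4$ in the denominator. We show that the no-merge condition raises the scatter by more than this (Lemma~\ref{lem:bridge}). Hence a large set whose cost is within a constant factor of the minimum has roughly the size, center and scatter of one true cluster.

\paragraph{Discounting the clusters already found.}
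Peeling off a cluster leaves some of its points behind, and these may later pass for a small cluster. We therefore never delete points. Instead, each candidate plays a game against the clusters already found. They claim points, each within its own scatter budget, and the candidate is credited with the unclaimed mass. They can always claim all of their own points. They can claim little of a new cluster unless they are much looser than it (Lemma~\ref{lem:theft}). Much looser clusters are left out of the game, and we subtract an explicit bound on their contribution.

\paragraph{Finding a center.}
The game is a convex program once the candidate's center is fixed. We need that center within $O(1)$ standard deviations of the true mean, since a larger error would spoil the factor $k^2$. For the cheapest remaining cluster, the unclaimed mass grows slowly with the scatter budget. We use this to turn a center with error $r$ into a short list containing one with error $r^{4/5}$, and we iterate.

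\subsection{Related Work}

Kumar and Kannan~\cite{KK10} and Awasthi and Sheffet~\cite{AS12} cluster under deterministic spectral-norm conditions when $k$ is given. The conditions NTSC and weak-NTSC, and the use of a spectral-norm convex program about a fixed center to find $k$, come from~\cite{BKK20}. In~\cite{BKK22}, the same authors find $k$ without knowing the least cluster size, by rounding a semidefinite program. That paper also assumes separated means. Its separation is described in~\cite{DKLP} as $(\sigma_i+\sigma_j)\,\mathrm{poly}(k,\log n)$, where $\sigma_i$ is the standard deviation of cluster $i$, and the degree in $k$ is estimated there to be at least four.

Diakonikolas, Kane, Lee and Pittas~\cite{DKLP} work at separation $O((\sigma_i+\sigma_j)/\sqrt\alpha)$, where $\alpha$ is a \emph{given} lower bound on the weights. In general they return a refinement of GT. They return exactly $k$ clusters if the weights are nearly uniform and close to $\alpha$, or if every subset of $0.8\alpha n$ or more points of a cluster keeps a constant fraction of its standard deviation. Under these extra assumptions their separation is smaller than that of Corollary~\ref{cor:sep}. None of the results above allows two clusters to share a mean.

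Concentric components have been treated for Gaussian mixtures, for example in~\cite{AK05,DHKK}. Those algorithms are given $k$ and use properties of the Gaussian distribution.

Our center search borrows from list-decodable mean estimation. Repeated recentering appears in~\cite{CSV}, and separate treatment of the top eigenspace and its complement appears in~\cite{DKKLT}. The use of a Ky Fan norm to absorb the error in a center is from~\cite{DKLP}.

\subsection{Preliminaries}\label{sec:prel}

Points may be repeated. Throughout Sections~\ref{sec:nomerge} and~\ref{sec:alg} we assume the hypotheses of Theorem~\ref{thm:main}, and for $i\ge1$ we write
$$N_i=|C_i|,\qquad\mu_i=\mu(C_i),\qquad\tau_i=\tau(C_i),\qquad B_i=s(C_i)=N_i^3\tau_i^2,\qquad\phi_i=B_i/N_i^4=\tau_i^2/N_i.$$
Put $h=\sqrt{mn}$. Since $k\le n/(Kh)$, we have
\begin{equation}\label{eq:h}
km\le h,\qquad|C_0|\le h,\qquad N_i\ge Kh.
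\end{equation}
Nothing else about sizes is used, so the algorithm works with any given $h$ that satisfies~\eqref{eq:h}. As in~\cite{BKK20}, we treat eigendecomposition and convex programming as polynomial time operations.

A \emph{weighting} is a vector $y\in[0,1]^P$. We write $y(T)=\sum_{x\in T}y_x$, and $\one_T$ for the indicator of $T$. For a center $\nu\in\R^d$ and a budget $B\ge0$, define
$$M(y,\nu)=\sum_{x\in P}y_x(x-\nu)(x-\nu)^{\top},\qquad Y(\nu,B)=\{y\in[0,1]^P:\|M(y,\nu)\|\le B\},$$
where $\|\cdot\|$ is the spectral norm. The set $Y(\nu,B)$ is convex. The Ky Fan norm $\|M\|_{(p)}$ is the sum of the $\min(p,d)$ largest singular values of $M$.

The usual decomposition of a second moment matrix gives
\begin{equation}\label{eq:shift}
s(T)\le\|M(\one_T,\nu)\|\le s(T)+|T|\,|\mu(T)-\nu|^2.
\end{equation}
In particular, $s$ is monotone under inclusion. For disjoint $T,T'$, with $N=\min(|T|,|T'|)$ and $D=|\mu(T)-\mu(T')|$, it also gives
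\begin{equation}\label{eq:union}
ND^2/2\le s(T\cup T')\le s(T)+s(T')+ND^2 .
\end{equation}
The next three facts, and the two corollaries above, are proved in the appendix.

\begin{lemma}\label{lem:basic}
Let $C\subseteq P$, $y\in Y(\nu,B)$, $a=y(C)$ and $f=a/|C|$.
\begin{enumerate}
\item[(a)] For every unit vector $e$, $\ a\,(e\cdot(\mu(C)-\nu))^2\le2e^{\top}M(y,\nu)e+2s(C)$. Hence $a|\mu(C)-\nu|^2\le2B+2s(C)$.
\end{enumerate}
If $C$ satisfies weak-NTSC$(\lambda,m)$ and $a\ge2m$, then also
\begin{enumerate}
\item[(b)] $a^3\tau(C)^2=f^3s(C)\le27\lambda^2B$;
\item[(c)] $B+\|M(\one_C,\nu)\|\le3(B+s(C))/f\le84\lambda^2B/f^4$.
\end{enumerate}
\end{lemma}

\begin{claim}\label{cl:exchange}
Let $w$ be a weighting, and let $y$ maximize $y\cdot w$ among weightings with $\|M(y,\nu)\|_{(p)}\le B$. If $\|M(\one_C,\nu)\|_{(p)}\le\alpha B$ with $0\le\alpha\le1$, then
$\sum_{x\in C}y_xw_x\ge w(C)-\alpha\,(y\cdot w)$.
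\end{claim}

\begin{claim}\label{cl:merge}
Let $C,C'$ be disjoint sets satisfying weak-NTSC$(\lambda,m)$, with $\tau(C\cup C')\le\Gamma\min\{\tau(C),\tau(C')\}$. Then $C\cup C'$ satisfies weak-NTSC$(3\lambda\Gamma,2m)$.
\end{claim}

Section~\ref{sec:nomerge} derives the two consequences of the no-merge condition that we need. Section~\ref{sec:alg} proves Theorem~\ref{thm:main}, Section~\ref{sec:stoch} treats Gaussian mixtures, and Section~\ref{sec:ex} proves Theorem~\ref{thm:lower}.

\section{Consequences of the No-Merge Condition}\label{sec:nomerge}

The first lemma says that a cheap weighting cannot put much mass on two clusters. Let $\eta=(136\lambda^2/K^2)^{1/4}$, which tends to $0$ as $K$ grows.

\begin{lemma}\label{lem:bridge}
Let $C_i,C_j$ be distinct clusters and $y\in Y(\nu,B)$. If $t>0$ and $B\le t^4\min(\phi_i,\phi_j)$, then
$$\min\{y(C_i),y(C_j)\}\le2m+\eta t/k.$$
\end{lemma}
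\begin{proof}
Let $a$ be the minimum, and assume $a\ge2m$. Put $N=\min(N_i,N_j)\ge a$, $S=N_i+N_j$ and $\phi=\min(\phi_i,\phi_j)$. Lemma~\ref{lem:basic}(a), applied to both clusters, gives $a|\mu_i-\mu_j|^2\le8B+4B_i+4B_j$. By~\eqref{eq:union},
$$s(C_i\cup C_j)\le\frac Na\,(8B+5B_i+5B_j).$$
Lemma~\ref{lem:basic}(b) gives $a^3B_i\le27\lambda^2N_i^3B$, and likewise for $j$. Also $8a^3\le S^3$. Therefore $a^4s(C_i\cup C_j)\le136\lambda^2NS^3B$.

We have $\min(\tau_i^2,\tau_j^2)\ge N\phi$. Dividing by $S^3$ and using the no-merge condition,
$$a^4K^2k^4N\phi<a^4\tau(C_i\cup C_j)^2\le136\lambda^2NB\le136\lambda^2Nt^4\phi .$$
The strict inequality forces $\phi>0$, and so $a<\eta t/k$.
\end{proof}

The second lemma says that a budget suited to one cluster captures little of another, unless the first is much looser.

\begin{lemma}\label{lem:theft}
Let $Q\ge1$ and $\xi>0$, and let $K$ be large enough in terms of $\lambda,Q,\xi$. Let $C_i,C_j$ be distinct clusters, and suppose
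$$\tau_i^2\le Qk^3\tau_j^2,\qquad B\le QB_i,\qquad\one_{C_i}\in Y(\nu,B).$$
Then every $z\in Y(\nu,B)$ has $z(C_j)\le\xi N_j/k$.
\end{lemma}
\begin{proof}
By~\eqref{eq:h}, $2m\le2N_j/(Kk)$, so we may assume $z(C_j)\ge2m$. Put $f=z(C_j)/N_j$ and $S=N_i+N_j$. The no-merge condition, \eqref{eq:shift} and Lemma~\ref{lem:basic}(c) give
$$K^2k^4S^3\min(\tau_i^2,\tau_j^2)<s(C_i\cup C_j)\le B+\|M(\one_{C_j},\nu)\|\le\frac{3(B+B_j)}f\le\frac{84\lambda^2B}{f^4}.$$
Suppose $\tau_i\le\tau_j$. Then the left side is at least $K^2k^4B_i\ge K^2k^4B/Q$. Comparing with the last term gives $B>0$ and $(kf)^4<84\lambda^2Q/K^2$.

Suppose $\tau_j<\tau_i$. We have $B+B_j\le Q^2k^3N_i^3\tau_j^2+N_j^3\tau_j^2\le Q^2k^3S^3\tau_j^2$. Comparing with the term $3(B+B_j)/f$ gives $\tau_j>0$ and $kf<3Q^2/K^2$.

In both cases $kf\le\xi$ for large $K$.
\end{proof}

\section{Polynomial Time Algorithm for Identifying $k$}\label{sec:alg}

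We describe and analyse the main loop in Section~\ref{sec:loop}, give its center search in Section~\ref{sec:center}, and recover the clusters in Section~\ref{sec:recover}. We use the following constants, which depend only on $\lambda$ and are not optimized:
\begin{gather*}
G=10\lambda,\qquad r_*=(5G^3)^{10},\qquad A_0=6r_*^2,\qquad R=1728\lambda^2A_0,\\
A_1=2^{12}A_0,\qquad A_2=84\lambda^2(27\lambda^2A_1)^4,\qquad A=A_1A_2.
\end{gather*}
The constant $K$ is chosen last, large in terms of these and $\varepsilon$.

\subsection{The Algorithm}\label{sec:loop}

The algorithm keeps a list $L$ of \emph{records} $(\nu_i,\hB_i,\htau_i)$, each consisting of a center, a budget and an estimated spacing. For $J\subseteq L$, let $Z(J)$ be the set of weightings $z$ such that $z\le\sum_{i\in J}z^i$ coordinatewise for some $z^i\in Y(\nu_i,\hB_i)$. These are the weightings that the records in $J$ can claim together. The unclaimed mass at $(\nu,B)$ is
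\begin{equation}\label{eq:game}
g_J(\nu,B)=\min_{z\in Z(J)}\ \max_{y\in Y(\nu,B)}\ \sum_{x\in P}y_x(1-z_x).
\end{equation}
Dualizing the inner maximum turns~\eqref{eq:game} into a semidefinite program of polynomial size.

A \emph{prefix} of $L$ is a set $J=\{i\in L:\htau_i\le\theta\}$ with $\theta\ge0$. There are at most $|L|+1$ prefixes. For a prefix $J$, we define the correction for the records outside $J$, and the resulting \emph{value}, by
$$c_J(B)=\sum_{i\in L\setminus J}3\left(\lambda^2B/\htau_i^2\right)^{1/3},\qquad v_J(\nu,B)=g_J(\nu,B)-c_J(B).$$

Let $d_{\min},d_{\max}$ be the least and greatest nonzero distances in $P$. Let $\cB$ consist of $0$ and the powers of two in $[d_{\min}^2/2,\ A_0nd_{\max}^2]$; if all points coincide, let $\cB=\{0\}$. Its size is polynomial in the input length. Note that every nonzero $B_i$ lies in $[d_{\min}^2/2,\ nd_{\max}^2]$.

The algorithm appears in Figure~\ref{fig:main}. It calls a procedure {\bf Centers}, whose guarantee we state now and prove in Section~\ref{sec:center}.

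\begin{figure}[ht]
\centering\fbox{\parbox{0.94\textwidth}{
Start with $L=\emptyset$ and repeat:
\begin{enumerate}
\item For every prefix $J$ of $L$, every $\nu\in{\bf Centers}(J)$ and every $B\in\cB$, compute $v=v_J(\nu,B)$. Call $(J,\nu,B)$ a \emph{candidate} if $v\ge6h$.
\item If there is no candidate, stop and output $|L|$.
\item Choose a candidate with the least cost $B/v^4$. Add to $L$ the record with center $\nu$, budget $\hB=A_2B$, and $\htau^2=B/(64A_0v^3)$.
\end{enumerate}}}
\caption{The algorithm for identifying $k$.}\label{fig:main}
\end{figure}

\begin{lemma}\label{lem:center}
{\bf Centers}$(J)$ runs in polynomial time and returns a list of points that includes $P$. Let $C\subseteq P$ have $N$ points, and let $\beta\in\cB$ satisfy $0<s(C)\le\beta$. Suppose that
\begin{enumerate}
\item[(a)] $z(C)\le N/4$ for all $z\in Z(J)$, and
\item[(b)] $g_J(\nu,b^3\beta)\le GbN$ for all $\nu\in\R^d$ and $b\ge1$.
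\end{enumerate}
Then the list contains a point $\nu$ with $N|\nu-\mu(C)|^2\le r_*^2\beta$.
\end{lemma}

\paragraph{Analysis.}
Call a record $(\nu_i,\hB_i,\htau_i)$ \emph{valid for $C_i$} if
\begin{equation}\label{eq:valid}
\one_{C_i}\in Y(\nu_i,\hB_i),\qquad\hB_i\le AB_i,\qquad\htau_i^2\le\tau_i^2\le A\htau_i^2.
\end{equation}
Our invariant is that the records in $L$ are valid for distinct clusters. It holds initially. Assume it holds at the start of an iteration. Index the records by their clusters, and let $U=\{1,\dots,k\}\setminus L$. If $U\ne\emptyset$, put $\phi=\min_{i\in U}\phi_i$. We write $(x)_+=\max(x,0)$.

We first show that value comes only from clusters not yet found.

\begin{lemma}\label{lem:upper}
Let $J$ be a prefix, $\nu\in\R^d$ and $B\ge0$. If $U=\emptyset$, then $v_J(\nu,B)\le3h$. If $U\ne\emptyset$, $t>0$ and $B\le\phi t^4$, then there are $y\in Y(\nu,B)$ and $i\in U$ with
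$$v_J(\nu,B)\le3h+\eta t+(y(C_i)-2m)_+ .$$
\end{lemma}
\begin{proof}
By~\eqref{eq:valid}, the indicator of $\bigcup_{i\in J}C_i$ belongs to $Z(J)$. Let $y$ attain the inner maximum in~\eqref{eq:game} against it. For $i\in L\setminus J$, Lemma~\ref{lem:basic}(b) and $0<\htau_i\le\tau_i$ give
\begin{equation}\label{eq:cap}
y(C_i)\le2m+3(\lambda^2B/\htau_i^2)^{1/3}.
\end{equation}
Since $|C_0|+2km\le3h$, we get $v_J(\nu,B)\le3h+\sum_{i\in U}(y(C_i)-2m)_+$. This proves the first statement. For the second, choose $i\in U$ with $y(C_i)$ largest. By Lemma~\ref{lem:bridge}, each other term of the sum is at most $\eta t/k$.
\end{proof}

Next, the cheapest remaining cluster yields a cheap candidate.

\begin{lemma}\label{lem:exists}
If $U\ne\emptyset$, there is a candidate of cost at most $16A_0\phi$.
\end{lemma}
\begin{proof}
Choose $j\in U$ with $\phi_j=\phi$, and take the prefix $J=\{i\in L:\htau_i^2\le Rk^3\tau_j^2\}$. Lemma~\ref{lem:theft}, with $Q=AR$ and $\xi=1/4$, applies to each record in $J$. Summing over them,
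\begin{equation}\label{eq:safe}
z(C_j)\le N_j/4\qquad\text{for all }z\in Z(J).
\end{equation}
If $B_j=0$, take $\nu\in C_j$ and $B=0$. The correction is zero, and $y=\one_{C_j}$ shows that $v\ge3N_j/4\ge6h$. This is a candidate of cost $0$.

Now let $B_j>0$. By the choice of $J$ and $R$, every $B\ge0$ satisfies
\begin{equation}\label{eq:toll}
c_J(B)\le3k\left(\frac{\lambda^2B}{Rk^3\tau_j^2}\right)^{1/3}=\frac{N_j}4\left(\frac{B}{A_0B_j}\right)^{1/3}.
\end{equation}
Choose $\beta\in\cB\cap[B_j,2B_j]$. We check hypothesis (b) of Lemma~\ref{lem:center} for $C=C_j$. Fix $\nu$ and $b\ge1$, and put $t=2bN_j$, so that $b^3\beta\le\phi t^4$. Take $y$ and $i$ from Lemma~\ref{lem:upper} at budget $b^3\beta$, and let $a=y(C_i)$. If $a\ge2m$, then Lemma~\ref{lem:basic}(b) gives
$$a^4\phi\le a^3N_i\phi_i=a^3\tau_i^2\le27\lambda^2\phi t^4,$$
so $a\le3\lambda t$. Using~\eqref{eq:toll}, $\eta\le1$ and $3h\le N_j$, we obtain
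$$g_J(\nu,b^3\beta)\le3h+t+3\lambda t+bN_j/4\le GbN_j .$$
Hypothesis (a) is~\eqref{eq:safe}. So {\bf Centers}$(J)$ contains a point $\nu$ with $N_j|\nu-\mu_j|^2\le2r_*^2B_j$. By~\eqref{eq:shift}, $\|M(\one_{C_j},\nu)\|\le A_0B_j/2$.

Choose $B\in\cB\cap[A_0B_j/2,A_0B_j]$. Then $\one_{C_j}\in Y(\nu,B)$, and~\eqref{eq:safe} and~\eqref{eq:toll} give $v_J(\nu,B)\ge N_j/2\ge6h$. The cost is at most $A_0B_j/(N_j/2)^4=16A_0\phi$.
\end{proof}

Finally, every such cheap candidate describes a new cluster.

\begin{lemma}\label{lem:valid}
If $U\ne\emptyset$, the record added in step 3 is valid for some $C_i$ with $i\in U$.
\end{lemma}
\begin{proof}
Let $(J,\nu,B)$ be the chosen candidate and $v$ its value. By Lemma~\ref{lem:exists}, $B\le16A_0\phi v^4$. Apply Lemma~\ref{lem:upper} with $t=2A_0^{1/4}v$. We have $3h\le v/2$, and $\eta t\le v/4$ for large $K$. So there are $y\in Y(\nu,B)$ and $i\in U$ with
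$$a:=y(C_i)\ge2m+v/4.$$
Put $f=a/N_i\le1$. Then
\begin{equation}\label{eq:Bup}
B\le16A_0\phi_iv^4\le A_1\phi_ia^4=A_1f^4B_i .
\end{equation}
In particular $\hB=A_2B\le AB_i$.

If $B=0$, Lemma~\ref{lem:basic}(c) gives $M(\one_{C_i},\nu)=0$. If $B>0$, then $B_i>0$ by~\eqref{eq:Bup}. Lemma~\ref{lem:basic}(b) and~\eqref{eq:Bup} then give $f^3B_i\le27\lambda^2A_1f^4B_i$, that is, $f\ge1/(27\lambda^2A_1)$. So Lemma~\ref{lem:basic}(c) gives $\|M(\one_{C_i},\nu)\|\le A_2B$. In both cases $\one_{C_i}\in Y(\nu,\hB)$.

For the spacing, use $v/4\le a\le N_i$ together with~\eqref{eq:Bup} and Lemma~\ref{lem:basic}(b):
$$\htau^2=\frac{B}{64A_0v^3}\le\frac{\phi_iv}4\le\tau_i^2\le\frac{27\lambda^2B}{(v/4)^3}=27\lambda^2A_1\htau^2\le A\htau^2 .$$
All three parts of~\eqref{eq:valid} hold.
\end{proof}

Thus each iteration with $U\ne\emptyset$ preserves the invariant and removes one index from $U$. When $U=\emptyset$, Lemma~\ref{lem:upper} shows that there is no candidate. The algorithm therefore outputs $k$ after $k+1\le n+1$ iterations, each of which takes polynomial time.

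\subsection{Finding a Center}\label{sec:center}

The procedure is shown in Figure~\ref{fig:center}. It guesses the size $N$ and the scatter $\beta$ of the target set, and measures distances in units of $\rho=\sqrt{\beta/N}$.

\begin{figure}[ht]
\centering\fbox{\parbox{0.94\textwidth}{
{\bf Centers}$(J)$. For each $N\in\{1,\dots,n\}$ and each nonzero $\beta\in\cB$, start with the list $P$ and $r=\sqrt n$. While $r\ge r_*$, replace every $\nu$ in the list by the points of {\bf Refine}$(\nu,r)$, and then set $r\leftarrow r^{4/5}$. Return the union of $P$ and all the final lists.

\medskip
{\bf Refine}$(\nu,r)$. Put $b=Gr$, $p=\lceil r^{3/2}\rceil$ and $\delta=2\sqrt p\,\rho$.
\begin{enumerate}
\item Let $z$ attain the minimum in $g_J(\nu,b^3\beta)$, and put $w=\one_P-z$.
\item Let $y$ maximize $y\cdot w$ among weightings with $\|M(y,\nu)\|_{(p)}\le b^3\beta$. Put $u_x=y_xw_x$.
\item Let $\Pi$ project onto the span of the top $\min(p,d)$ eigenvectors of $M(y,\nu)$.
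\item Call $x\in P$ \emph{heavy} if $u(\{x'\in P:|\Pi(x'-x)|\le2\delta\})\ge N/4$. Greedily choose a maximal set $H$ of heavy points whose projections are more than $4\delta$ apart.
\item If $|H|\le r^2$, return $\{\nu+\Pi(x-\nu):x\in H\}$. Otherwise return the empty set.
\end{enumerate}}}
\caption{The search for centers.}\label{fig:center}
\end{figure}

\begin{claim}\label{cl:refine}
Let $C,N,\beta$ be as in Lemma~\ref{lem:center}, and let $\mu=\mu(C)$. If $r\ge r_*$ and $|\nu-\mu|\le r\rho$, then {\bf Refine}$(\nu,r)$, run with this $N$ and $\beta$, returns a point within $r^{4/5}\rho$ of $\mu$.
\end{claim}
\begin{proof}
The weighting $y$ lies in $Y(\nu,b^3\beta)$, so hypothesis (b) gives $u(P)\le GbN$. Since $p\le r^2$,
$$\|M(\one_C,\nu)\|_{(p)}\le p\,s(C)+N|\nu-\mu|^2\le2r^2\beta .$$
Claim~\ref{cl:exchange} with $\alpha=2r^2/b^3$, together with hypothesis (a), gives
$$u(C)\ge\frac{3N}4-\frac{2r^2}{b^3}\,GbN=\frac{3N}4-\frac{2N}G\ge\frac N2 .$$

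We first bound the error orthogonal to the range of $\Pi$. A unit vector $e$ with $\Pi e=0$ has $e^{\top}M(y,\nu)e\le b^3\beta/p$. As $y(C)\ge N/2$, Lemma~\ref{lem:basic}(a) gives
$$|(I-\Pi)(\mu-\nu)|^2\le(4b^3/p+4)\rho^2 .$$

Within the range of $\Pi$, we have $\sum_{x\in C}|\Pi(x-\mu)|^2\le p\beta=N\delta^2/4$. So all but $N/4$ points of $C$ satisfy $|\Pi(x-\mu)|\le\delta$. These points carry $u$-mass at least $N/4$, so each of them is heavy. By maximality, some $x\in H$ has $|\Pi(x-\mu)|\le5\delta$. The neighbourhoods used in step 4 are disjoint for distinct points of $H$, so $|H|\le4Gb=4G^2r\le r^2$. Hence $\nu+\Pi(x-\nu)$ is returned. Its squared distance from $\mu$ is at most
$$(100p+4b^3/p+4)\rho^2\le(204+4G^3)r^{3/2}\rho^2\le5G^3r^{3/2}\rho^2\le r^{8/5}\rho^2,$$
where the last step uses $r\ge r_*$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:center}]
For each guess $(N,\beta)$, a pass multiplies the length of the list by at most $r^2$. The successive values of $r^2$ are $n,n^{4/5},n^{16/25},\dots$, and their product is at most $n^5$. So the list never has more than $n^6$ points, and the procedure takes polynomial time.

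For the correct guess, any $x\in C$ has $|x-\mu(C)|^2\le s(C)\le n\rho^2$. By Claim~\ref{cl:refine} and induction, the list always contains a point within $r\rho$ of $\mu(C)$. At the end $r<r_*$.
\end{proof}

\subsection{Recovering the Clusters}\label{sec:recover}

We now have a valid record for every cluster. Put $\xi=\varepsilon/15$ and $R'=216\lambda^2A^2/\xi^4$. For each $j$, let
$$J=\{i\ne j:\htau_i^2\le R'k^3\htau_j^2\},\qquad B=\hB_j/\xi .$$
Compute a minimizer $z$ in $g_J(\nu_j,B)$, and then a maximizer $y$ against it. Put $u_x=y_x(1-z_x)$ and $X_j'=\{x:u_x\ge1/2\}$. A point that lies in several sets $X_j'$ is kept only in one with the least $\htau_j$. Call the resulting disjoint sets $X_j$.

\begin{lemma}\label{lem:recover}
For every $j$, $\ |X_j\triangle C_j|\le\varepsilon N_j$.
\end{lemma}
\begin{proof}
We bound $u(P)=g_J(\nu_j,B)$ by using the indicator of $\bigcup_{i\in J}C_i$ as the minimizer's choice in~\eqref{eq:game}. By~\eqref{eq:valid}, $B\le A^2N_j^3\htau_j^2/\xi$. So, as in~\eqref{eq:cap}, each cluster $C_i$ with $i\notin J\cup\{j\}$ contributes at most
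$$2m+3\left(\frac{\lambda^2A^2}{\xi R'}\right)^{1/3}\frac{N_j}k=2m+\frac{\xi N_j}{2k}.$$
Hence $u(P)\le N_j+3h+\xi N_j/2\le(1+\xi)N_j$.

Lemma~\ref{lem:theft} with $Q=AR'$ gives $z(C_j)\le\xi N_j$. Claim~\ref{cl:exchange} with $p=1$ and $\alpha=\xi$ then gives $u(C_j)\ge(1-3\xi)N_j$. Therefore $\|u-\one_{C_j}\|_1\le7\xi N_j$, and $|X_j'\triangle C_j|\le14\xi N_j$.

It remains to count the points of $C_j$ lost to sets $X_i'$ with $i\ne j$ and $\htau_i\le\htau_j$. For such $i$ we have $\tau_i^2\le A\tau_j^2$. By construction, $\one_{X_i'}\in Y(\nu_i,2\hB_i/\xi)$. Lemma~\ref{lem:theft} with $Q=2A/\xi$ gives $|X_i'\cap C_j|\le\xi N_j/k$. The total error is thus at most $15\xi N_j=\varepsilon N_j$.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\section{Applications to Stochastic Models}\label{sec:stoch}

As observed in~\cite{BKK20}, a bound on one-dimensional marginal densities rules out tight sub-clusters. For weak-NTSC one direction is enough, and $m$ can be logarithmic. We work this out for Gaussians.

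\begin{theorem}\label{thm:gauss}
There is an absolute constant $K'$ with the following property. Let $\sum_{i=1}^kw_i\,\mathcal N(\zeta_i,\Sigma_i)$ be a mixture in $\R^d$, with $\sigma_i^2=\|\Sigma_i\|>0$ and $w_0=\min_{i\ge1}w_i$. Suppose that for all $i\ne j$,
\begin{equation}\label{eq:gauss}
\frac{w_i\sigma_i^2+w_j\sigma_j^2+\min(w_i,w_j)|\zeta_i-\zeta_j|^2}{(w_i+w_j)^3}\ge K'k^4\min\left\{\frac{\sigma_i^2}{w_i^2},\frac{\sigma_j^2}{w_j^2}\right\}.
\end{equation}
Given only $n\ge K'(d/w_0+\log n/w_0^2)$ independent samples, a polynomial time algorithm finds $k$ with probability at least $1-1/n$.
\end{theorem}

For example, \eqref{eq:gauss} holds for equally weighted components with a common mean, if successive $\sigma_i$ differ by a large constant times $k^2$.

\begin{proof}
Let $C_i$ be the samples from component $i$, let $N_i=|C_i|$, and put $m=\lceil6\log_2n\rceil$. By Chernoff bounds, $w_in/2\le N_i\le2w_in$ for all $i$, except with probability $2ke^{-w_0n/8}$. This gives condition (i) of Theorem~\ref{thm:main}. We condition on the sizes.

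An $N\times d$ standard Gaussian matrix has norm at most $\sqrt N+\sqrt d+t$, except with probability $2e^{-t^2/2}$ \cite[Corollary 5.35]{Ver}. Hence $\|M(\one_{C_i},\zeta_i)\|\le4N_i\sigma_i^2$, except with probability $2e^{-N_i/8}$. In that event
\begin{equation}\label{eq:emp}
\sigma(C_i)\le2\sigma_i,\qquad|\mu(C_i)-\zeta_i|\le2\sigma_i .
\end{equation}

Project $C_i$ onto a top eigenvector of $\Sigma_i$. The projected density is at most $1/(2\sigma_i)$. Fix an integer $t\ge m/2$. By choosing the leftmost point and $t$ others, the probability that some interval of length $t\sigma_i/(8N_i)$ holds $t+1$ points is at most
$$N_i\binom{N_i}t\left(\frac t{16N_i}\right)^t\le n4^{-t}.$$
For large $K'$, all the failure probabilities above, summed over $i$ and $t$, total at most $1/n$.

Let $T\subseteq C_i$ with $|T|\ge m\ge6$, and put $t=\lceil|T|/2\rceil$. By Chebyshev's inequality, an interval of length $4\sigma(T)$ holds at least $3|T|/4\ge t+1$ projected points. So $\sigma(T)\ge|T|\sigma_i/(64N_i)$. With~\eqref{eq:emp}, this gives weak-NTSC$(128,m)$. Taking $T=C_i$ also gives $\sigma(C_i)\ge\sigma_i/64$.

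Finally, \eqref{eq:emp} gives $|\zeta_i-\zeta_j|^2\le3|\mu(C_i)-\mu(C_j)|^2+12\sigma_i^2+12\sigma_j^2$. By~\eqref{eq:union} and the monotonicity of $s$, the quantity $n^2\tau(C_i\cup C_j)^2$ is therefore at least an absolute constant times the left side of~\eqref{eq:gauss}. Also $n\tau(C_i)\le4\sigma_i/w_i$. So condition (iii) holds for large $K'$, and Theorem~\ref{thm:main} applies.
\end{proof}

\section{A Counter-Example}\label{sec:ex}

We build $k$ large clusters whose tails meet at the origin. Taken together, the tails form a small tight set, which can equally be read as one more cluster.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $I_t$ be the set of $t$ real numbers with unit gaps and mean zero, so that $s(I_t)=(t^3-t)/12$. Any $t\ge2$ distinct points of such a progression have scatter at least $(t^3-t)/12\ge t^3/16$.

Let $e_1,\dots,e_k,e_1',\dots,e_k'$ be an orthonormal basis of $\R^{2k}$. For an integer $q\ge2$, put $N=k^4q$ and $D=k^6q/4$, so that $qD^2=N^3/16$. Define
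$$E_i=\{De_i'+te_i:t\in I_N\},\qquad T_i=\{te_i:t\in I_q\},\qquad C_i=E_i\cup T_i,\qquad F=\bigcup_iT_i,$$
keeping repeated points. The two partitions are $\{C_1,\dots,C_k\}$ and $\{E_1,\dots,E_k,F\}$. There are $kq(k^4+1)$ points, and the smallest cluster is $F$, with $kq$ points.

\emph{Spacings.} The matrix $M(\one_{C_i},De_i')$ is diagonal. Its nonzero entries are $s(I_N)+s(I_q)$ and $qD^2$, and both are at most $(N+q)^3/12$. Also $s(F)=s(I_q)$. Hence
$$\tau(E_i)^2\le\frac1{12},\qquad\tau(C_i)^2\le\frac1{12},\qquad\tau(F)^2\le\frac1{12k^3}.$$

\emph{Weak-NTSC.} Let $|T|\ge2k$. If $T\subseteq C_i$, then at least half of $T$ lies in one of the progressions $E_i,T_i$, so $\tau(T)^2\ge1/128$. This also covers subsets of $E_i$. If $T\subseteq F$, then at least $|T|/k\ge2$ of its points lie in one $T_i$, so $\tau(T)^2\ge1/(16k^3)$. Thus every cluster satisfies weak-NTSC$(4,2k)$.

\emph{No-merge.} By~\eqref{eq:union}, for $i\ne j$,
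$$s(C_i\cup C_j)\ge s(E_i\cup E_j)\ge ND^2=k^4N^3/16.$$
Both unions have at most $17N/8$ points, so both have $\tau^2\ge k^4/160$. Similarly, $s(E_i\cup F)\ge kqD^2/2=kN^3/32$ and $|E_i\cup F|\le2N$, so $\tau(E_i\cup F)^2\ge k/256$.

For every pair in either partition, the squared spacing of the union is therefore at least $12k^4/256>k^4/25$ times the smaller squared spacing in the pair. So both partitions satisfy the no-merge condition with factor $k^2/5$, which is at least $(k+1)^2/12$ for $k\ge2$.
\end{proof}

\section*{Appendix}
\subsection*{Missing proofs from Section 1}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
(a) For $x\in C$ we have $(e\cdot(\mu(C)-\nu))^2\le2(e\cdot(x-\nu))^2+2(e\cdot(x-\mu(C)))^2$. Multiply by $y_x\le1$ and sum over $C$.

(b) We may assume $\tau(C)>0$. For $t\in(0,1]$, let $T_t=\{x\in C:y_x\ge t\}$. By~\eqref{eq:shift}, $s(T_t)\le B/t$ whenever $T_t$ is nonempty. If $|T_t|\ge m$, weak-NTSC gives $|T_t|^3\tau(C)^2\le\lambda^2B/t$. Therefore
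$$a=\int_0^1|T_t|\,dt\le m+\left(\frac{\lambda^2B}{\tau(C)^2}\right)^{1/3}\int_0^1t^{-1/3}\,dt=m+\frac32\left(\frac{\lambda^2B}{\tau(C)^2}\right)^{1/3}.$$
Since $m\le a/2$, part (b) follows.

(c) By~\eqref{eq:shift} and (a), $\|M(\one_C,\nu)\|\le s(C)+2(B+s(C))/f$. As $f\le1$, this gives the first inequality. The second follows from $s(C)\le27\lambda^2B/f^3$.
\end{proof}

\begin{proof}[Proof of Claim~\ref{cl:exchange}]
Let $y'$ equal $1$ on $C$ and $(1-\alpha)y$ elsewhere. Then $M(y',\nu)\preceq(1-\alpha)M(y,\nu)+M(\one_C,\nu)$, so $y'$ is feasible. By the optimality of $y$,
$$y\cdot w\ge y'\cdot w\ge(1-\alpha)\,y\cdot w+\sum_{x\in C}(1-y_x)w_x .$$
Rearranging gives the claim.
\end{proof}

\begin{proof}[Proof of Claim~\ref{cl:merge}]
Let $T\subseteq C\cup C'$ with $|T|\ge2m$. Say $T'=T\cap C$ contains at least half of $T$. Then
$$s(T)\ge s(T')\ge\frac{|T'|^3\tau(C)^2}{\lambda^2}\ge\frac{|T|^3\tau(C\cup C')^2}{8\lambda^2\Gamma^2}.$$
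Hence $\tau(T)\ge\tau(C\cup C')/(3\lambda\Gamma)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sep}]
The union has at most $2|C_i|$ points. By~\eqref{eq:union} and the monotonicity of $s$,
$$\tau(C_i\cup C_j)^2\ge\max\left\{\frac{|C_j|\,|\mu(C_i)-\mu(C_j)|^2}{16|C_i|^3},\ \frac{\tau(C_i)^2}8\right\}.$$
Under the first alternative, the first term exceeds $K^2k^4\tau(C_i)^2$. Under the second, the second term exceeds $K^2k^4\tau(C_j)^2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:stable}]
Suppose a pair violated the no-merge condition with factor $Kk^2$. By Claim~\ref{cl:merge}, merging it would give a partition into $k-1$ sets satisfying weak-NTSC$(3\lambda Kk^2,2m)$, which is excluded. So Theorem~\ref{thm:main} applies.
\end{proof}

\end{document}
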